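# On the Benefit of Training Inner Weights for Rotation-Invariant Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare random ReLU features with fully trained 2-layer networks on rotation-invariant targets, the class that contains the classical examples of depth separation. We prove that training the inner weights brings at most a polynomial saving in width. For every bounded Lipschitz radial target and every rotation-invariant data distribution with a regular density, $N^{O(1)}$ uniformly sampled ReLU features with bounded outer weights are as accurate as the best network with $N$ nodes, up to an inverse polynomial error. The network may have arbitrary activations and unrestricted weights. The exponent does not depend on the dimension $n$, and $N$ may be as large as $\exp(n^{0.99})$. The same holds for invariant functions of any fixed number of vectors, with one explicit feature distribution. For inner-product targets on a product of spheres we find the exact saving: training reduces the number of uniform features to its square root, up to lower order factors.

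## 1 Introduction

A random features model (Rahimi and Recht, 2008) is a 2-layer network whose inner weights are sampled instead of trained. Fitting it is a convex problem, but this convenience can be expensive. Yehudai and Shamir (2019) show that a single ReLU node may require exponentially many random features or exponentially large coefficients. The target in this example has a preferred direction, which sampling misses.

Sun, Gilbert and Tewari (2018) observed something different. They tested random ReLU features on the radial target of Eldan and Shamir (2016) and the inner-product target of Daniely (2017), in order to demonstrate the advantage of a third layer. Along the way they found, to their surprise, that trained 2-layer networks did little better than random features. Both targets are invariant under rotations. This suggests the question: *On a rotation-invariant problem, can a trained 2-layer network ever be much smaller than a random ReLU features model of the same accuracy?*

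If the trained network has moderate weights, one can average it over rotations and sample from the average. The difficulty is that few nodes need not mean moderate weights. When $|x|$ stays within $n^{-10}$ of $1$, the network $n^{10}(\sum_i x_i^2-1)$ is bounded on the data although its nodes are huge. Nothing limits such cancellations in advance, and sampling destroys them. Moreover, the data may lie near many thin shells, and a small error then says almost nothing directly about the network between them.

Earlier results concern particular distributions or worst-case targets. Ghorbani et al. (2021) determine what random features approximate on the sphere, and Hsu et al. (2021) find their worst-case width for Lipschitz functions on the cube. Safran, Eldan and Shamir (2019) bound the worst-case width for Lipschitz radial functions.

On the side of lower bounds, Eldan and Shamir (2016) allow unrestricted weights for one specially designed density. Daniely (2017) assumes bounded weights, as do Bortolotto, Ganacim and Oliveira (2026) for radial targets under the Gaussian measure. Zhu and Ren (2026) report that the latter restriction has since been removed. They also prove separations with unrestricted weights under product distributions, in part through matrices that have rank one on each node. Vardi and Shamir (2020) remove large weights under general distributions, but they increase the depth. We know of no earlier polynomial comparison between sampled and trained inner weights that holds for each invariant target across a general class of distributions.

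Our contributions are as follows.

1. We prove that polynomially many random ReLU features match any trained 2-layer network on every regular invariant problem (Theorem 1). The feature distribution depends on neither the target nor the data. For radial targets it is the uniform distribution used by Sun et al.
2. We characterize the invariant targets that small 2-layer networks can approximate. They are those close to a signed mixture of centered Gaussian functions with polynomial total mass (Theorem 2). It follows that depth separation already occurs at any superlogarithmic frequency (Corollary 1).
3. On Daniely's distribution, we show that uniform features need the square of the trained width, up to lower order factors, for every inner-product target (Theorem 3).

Section 2 fixes the notation. Sections 3, 4 and 5 present the three results. All proofs are in the appendices.

## 2 Preliminaries on Invariant Problems and Random Features

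An input is a matrix $X\in\mathbb R^{n\times q}$, that is, $q$ vectors in $\mathbb R^n$. We keep $q$ fixed and put $d=nq$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and for the total variation of a measure. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the $L^2(\mathbb P)$ norm of a function, where $\mathbb P$ is the data distribution.

A function is *invariant* if it is unchanged by $X\mapsto QX$ for all $Q\in O(n)$. It then depends only on the Gram matrix $G=X^\top X$, and we also write it as a function of $G$. For $q=1$ these are the radial functions.

**Definition 1.** Let $A\ge2$ and $K=n^A$. A pair $(\mathbb P,f)$ is an *$A$-regular invariant problem* if

- $f$ is invariant and $K$-Lipschitz, with $|f|\le1$;
- $\mathbb P$ has a positive invariant $C^1$ density $\pi$ with $|\nabla\log\pi(X)|\le K(1+|X|)$, and $\mathbb E|X|^2\le K^2$.

For example, let $X_0$ have any invariant distribution with $|X_0|\le r$, and add Gaussian noise of variance $\sigma^2$ to each entry. Then $\nabla\log\pi(X)=(\mathbb E[X_0\mid X]-X)/\sigma^2$. So the condition on $\mathbb P$ holds, for some constant $A$, whenever $r$, $\sigma$ and $1/\sigma$ are polynomially bounded.

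The error of the best trained network with $N$ nodes is
$$
\mathrm{err}_N(f)=\inf\Big\|f-\sum_{i=1}^N\phi_i(\langle W_i,\cdot\rangle)\Big\|.
$$
The infimum is over all $W_i\in\mathbb R^{n\times q}$ and all measurable $\phi_i$ such that each summand is in $L^2(\mathbb P)$. Thus every node may have its own activation, and no weight is bounded.

Following Algorithm 1 of Sun et al. (2018), a random ReLU features model with bandwidth $\gamma$ is
$$
f_M(X)=\sum_{j=1}^M c_j\,\mathrm{ReLU}\big(\omega_j\cdot(X,1/\gamma)\big),
$$
where the $\omega_j$ are drawn independently from a distribution $\mu$ on $\mathbb S^d$. Its reproducing kernel Hilbert space (RKHS) consists of the functions $\mathbb E_{\omega\sim\mu}[c(\omega)\mathrm{ReLU}(\omega\cdot(X,1/\gamma))]$. The norm is the least $L^2(\mu)$ norm of such a coefficient $c$.

**Definition 2.** Let $Z\in\mathbb R^{n\times q}$ and $b\in\mathbb R$ be standard Gaussian, and let $\Theta$ be uniform on the unit Frobenius sphere of $\mathbb R^{q\times q}$, all independent. We denote by $\mu_q$ the law of $(Z\Theta,b)$ scaled to unit length.

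For $q=1$ we have $\Theta=\pm1$, so $\mu_1$ is the uniform distribution on $\mathbb S^d$. For $q\ge2$, the matrix $\Theta$ correlates the weights applied to the different input vectors.

## 3 Random ReLU Features Match Trained Networks

Our main result is the following.

**Theorem 1.** *For every $q\ge1$ and $A\ge2$ there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $n\le N\le\exp(n^{1-1/A})$. There is a bandwidth $\gamma\in[N^{-C},1]$ such that, for every $A$-regular invariant problem $(\mathbb P,f)$:*

1. *The RKHS of $\mu_q$ contains a function $h$ of norm at most $N^C$ with $\|f-h\|\le\mathrm{err}_N(f)+n^{-A}$.*
2. *If $M\ge N^C$ features are drawn from $\mu_q$, then with probability at least $1-1/N$ there are outer weights with $\sum_jc_j^2\le1$ such that*
$$
\|f-f_M\|\le\mathrm{err}_N(f)+n^{-A}.
$$

The factor in front of $\mathrm{err}_N(f)$ is one, and this error need not be small. A trained network has three freedoms that the random model lacks: it chooses its directions, its activations, and weights of any size. Together they are worth at most a polynomial in the width. In particular, on these problems every superpolynomial lower bound for the RKHS norm is also a superpolynomial lower bound for the width of unrestricted networks.

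## 4 Invariant Functions Approximated by 2-Layer Networks

Theorem 1 follows from a structural statement that does not mention ReLU nodes.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a signed measure $\nu$ on the positive semidefinite $q\times q$ matrices of trace at most $N^C$, with $|\nu|\le N^C$, such that*
$$
h_\nu(X)=\int\exp\big(-\operatorname{tr}(\Sigma X^\top X)\big)\,d\nu(\Sigma)
$$
*satisfies $\|f-h_\nu\|\le\mathrm{err}_N(f)+n^{-A}$.*

Conversely, the proof of Theorem 1 approximates every such $h_\nu$ with $N^{O(1)}$ ReLU nodes. So Theorem 2 is a characterization up to polynomials. It resembles the theorem of Schoenberg (1938), by which the radial functions that are positive definite in all dimensions are the positive mixtures of Gaussians.

The proof has three steps.

First, we replace the network by a polynomial $p$ for which the kernel $p(Y+Y')$ has rank $N^{O(1)}$.

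Second, we bound $p$ where there is almost no data. If a kernel of low rank is bounded on most *independent* pairs, then it is bounded on most pairs under *every* coupling. Independent unit vectors $u,v$ are nearly orthogonal, so $\alpha u+\beta v$ lies in a thin shell, whereas coupled vectors reach a shell wider by a power of $n$. A constant number of repetitions therefore carries a bound from a shell of width $n^{-C}$ to one of constant relative width. On that shell, a truncated average of $p$ over rotations is nearly analytic.

Third, we glue these local analytic functions with a partition of unity made of Gaussians.

Theorem 2 limits a network to $O(\log N)$ radial oscillations across a shell of constant relative width.

**Corollary 1.** *In the setting of Theorem 1, let $q=1$. Suppose that $|X|^2$ has density at least $1/2$ on $[1,2]$, and that $f(X)=\cos(\lambda|X|^2)$ there. If $\mathrm{err}_N(f)\le1/10$, then $\lambda\le C\log N$.*

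## 5 Inner-Product Targets on a Product of Spheres

The uniform distribution on $\mathbb S^{n-1}\times\mathbb S^{n-1}$, used by Daniely and by Sun et al., has no density. Its extra symmetry lets us find the exact exponent for the original uniform features. Let $\mathrm{rand}_M(f)$ be the root mean square distance from $f$ to the span of $M$ ReLU features drawn uniformly from $\mathbb S^{2n}$, with $\gamma=1$.

**Theorem 3.** *For all $\delta,\eta\in(0,1)$ there are $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n\le N\le e^{c_0n}$. Let $\mathbb P$ be uniform on $\mathbb S^{n-1}\times\mathbb S^{n-1}$, and let $f(x,y)$ be any function of $x\cdot y$ with $\|f\|\le1$. Then*
$$
\mathrm{rand}_{\lceil N^{2+\eta}\rceil}(f)\le\mathrm{err}_N(f)+\delta
\qquad\text{and}\qquad
\mathrm{err}_{\lceil N^{1+\eta}\rceil}(f)\le\mathrm{rand}_{N^2}(f)+\delta.
$$
*The second bound is attained by a ReLU network.*

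The first inequality says that training never saves much more than a square root. The second says that it always saves about that much. Hence the near tie at equal width that Sun et al. observed for $n=2$ does not persist in high dimension, although the gap stays polynomial.

## 6 Conclusion

On regular invariant problems, the trained width, the number of random ReLU features with bounded outer weights, and the RKHS norm are polynomially related. The invariant examples used to separate two layers from three therefore belong to a class on which, for regular data, training a 2-layer network gives no superpolynomial advantage over sampling it.

We have not optimized the exponent $C$. We do not know whether Theorem 1 extends to all singular invariant distributions, since our extrapolation needs a shell of positive width to start from.

## Appendix A. Reduction to a Polynomial of Low Rank

In Appendices A–C, the constants $C,c>0$ depend only on $q$ and $A$ and may change from line to line, and $n$ is sufficiently large. We put $\delta=n^{-A-1}$, so it suffices to prove Theorems 1 and 2 with additive error $O(\delta)$. We often use that $N\ge n$ and $\log N=o(n)$.

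Set $r_0=K/\delta$ and $r=3\sqrt q\,r_0$. For $|X|\le r$ and every $U$, regularity gives
$$
|\log\pi(X+U)-\log\pi(X)|\le\psi(U):=K|U|(1+r+|U|).\tag{1}
$$
Let $Z$ be a standard Gaussian $n\times q$ matrix. Fix $\sigma=n^{-C}$ so small that
$$
K\sigma\sqrt d\le\delta,\qquad \mathbb Ee^{\psi(\sigma Z)}\le1+\delta,\qquad \psi(U)\le1+\frac{|U|^2}{2\sigma^2}\ \text{ for all }U.\tag{2}
$$
Let $\varphi_\sigma$ be the density of $\sigma Z$. Call $X$ *typical* if $|X|\le r_0$ and its least singular value is at least $\sigma$. A kernel has *rank at most $D$* if it is an inner product of two $\mathbb R^D$-valued functions, one of each argument.

**Lemma 1.** *The input is typical with probability at least $1-2\delta^2$. Moreover, there is a polynomial $p$ such that the kernel $p(Y+Y')$ has rank at most $D\le N^C$ and*
$$
\|(p-f)1_{|X|\le r}\|\le\mathrm{err}_N(f)+4\delta.
$$

*Proof.* Markov's inequality gives $\mathbb P(|X|>r_0)\le\delta^2$. By (1), (2) and Jensen's inequality, $\pi\le2\,\pi*\varphi_\sigma$ on $\{|X|\le r\}$. For fixed $X$, each column of $X+\sigma Z$ is at distance at least $\sigma\sqrt q$ from the span of the others, except with probability $e^{-cn}$. When this holds for all columns, the least singular value is at least $\sigma$. This proves the first claim.

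Choose a network $g$ with $N$ nodes and $\|g-f\|\le\mathrm{err}_N(f)+\delta$. Since $\mathrm{err}_N(f)\le1$, we have $\|g\|\le3$. Put $\tilde g(X)=\mathbb Eg(X+\sigma Z)$. By (1) and (2), for every $Y$,
$$
\int_{|X|\le r}\pi(X)\varphi_\sigma(Y-X)\,dX\le(1+\delta)\pi(Y).
$$
Jensen's inequality and the Lipschitz bound on $f$ now give
$$
\|(\tilde g-f)1_{|X|\le r}\|\le\sqrt{1+\delta}\,\|g-f\|+\delta\le\mathrm{err}_N(f)+3\delta.
$$

The ball of radius $2K$ has probability at least $3/4$ and volume at most $(4K)^d$. So (1) implies $\pi(0)\ge e^{-n^C}$, and then (2) implies $\varphi_\sigma\le e^{n^C}\pi$. Hence every node of $g$ is square integrable against $\varphi_\sigma$, and $\mathbb Eg(\sigma Z)^2\le e^{n^C}$. Expanding the Gaussian likelihood ratio in Hermite polynomials yields
$$
\tilde g(X)=\sum_{j\ge0}\frac{(|X|/\sigma)^j}{j!}\,\mathbb E\big[g(\sigma Z)\,\mathrm{He}_j(\langle Z,X\rangle/|X|)\big].
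$$
On $\{|X|\le r\}$ the $j$th term is at most $e^{n^C}(r/\sigma)^j/\sqrt{j!}$ in absolute value. So the truncation $p$ at some degree $k\le n^C$ is within $\delta$ of $\tilde g$ there.

The $i$th node contributes a multiple of $\langle W_i,X\rangle^j$ to the $j$th term. Therefore all translates of $p$ lie in the span of the functions $\langle W_i,\cdot\rangle^j$ with $j\le k$. We may take $D=N(k+1)$. ∎

Let $\mathbb O_G$ be the uniform distribution on the orbit $\{X:X^\top X=G\}$. It is the conditional law of $X$ given $G$ under any invariant distribution. Define
$$
\varepsilon(G)=\int|p-f|\,d\mathbb O_G\quad\text{if }\operatorname{tr}G\le r^2,
$$
and $\varepsilon(G)=0$ otherwise. Lemma 1 and Jensen's inequality give
$$
\|\varepsilon\|\le\mathrm{err}_N(f)+4\delta,\qquad\|p\,1_{|X|\le r}\|\le3.\tag{3}
$$

## Appendix B. Local Approximation by Analytic Functions

### B.1 Two lemmas

The first lemma is the extrapolation step. It uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). It is related in spirit to the fact that a matrix with a large diagonal and small off-diagonal entries has high rank (Alon, 2009).

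**Lemma 2.** *Let $\mathcal S$ be a probability space, and let $\mathsf k$ be a random kernel on $\mathcal S\times\mathcal S$ of rank at most $D$. Suppose that $\Pr(|\mathsf k(u,v)|>T)\le\eta$ when $u,v,\mathsf k$ are independent. For every integer $J\ge1$ there are random maps $\Phi,\Psi:\mathcal S\to\mathbb R^J$, with $|\Phi|_1\le D$ and $|\Psi|_\infty\le DT$, that have the following property. For every coupling $(u,v)$ of the two marginals, drawn independently of $(\mathsf k,\Phi,\Psi)$, there is an event $\mathcal E$ with*
$$
\Phi(u)\cdot\Psi(v)=\mathsf k(u,v)1_{\mathcal E},\qquad\Pr(\mathcal E^c)\le\frac{2D}{J}+J^2\eta.
$$
*In particular, $|\mathsf k(u,v)|\le D^2T$ on $\mathcal E$.*

*Proof.* Write $\mathsf k(u,v)=\mathsf a(u)\cdot\mathsf b(v)$ in $\mathbb R^D$, and draw independent samples $u_1,\dots,u_J,v_1,\dots,v_J$. Call $u$ *covered* if $\mathsf a(u)=\sum_i\lambda_i\mathsf a(u_i)$ for some $\lambda$ with $|\lambda|_1\le D$. Let $\lambda(u)$ be the shortest such vector in Euclidean norm, or $0$ if there is none. Define covered $v$ and $\lambda'(v)$ in the same way, using $\mathsf b$.

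From any $J+1$ vectors in $\mathbb R^D$, select a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. So at most $D$ of the vectors fail to be covered by the remaining ones. By exchangeability, $u$ is uncovered with probability at most $D/(J+1)$, and so is $v$. These bounds use only the marginals.

Let $\mathsf M$ be the matrix $(\mathsf k(u_i,v_j))$ if all its entries lie in $[-T,T]$, and $0$ otherwise. The second case has probability at most $J^2\eta$. Take $\Phi=\lambda$ and $\Psi=\mathsf M\lambda'$. Let $\mathcal E$ be the event that $u$ and $v$ are covered and the first case holds. ∎

Let $M_t$ be the operator on $L^2(\mathbb S^{n'-1})$ that averages a function over $\{v:u\cdot v=t\}$.

**Lemma 3.** *For $n'\ge3$ there is a holomorphic family of contractions $\tilde M_t$, defined for complex $|t|<1/3$, such that for real $t$ the operator $\tilde M_t$ is real and $\|M_t-\tilde M_t\|\le2e^{-(n'-1)/8}$.*

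*Proof.* By the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2), $M_t$ multiplies spherical harmonics of degree $j$ by
$$
\mathbb E\big(t+\mathrm i\,\xi\sqrt{1-t^2}\big)^j,
$$
where $\xi$ is a coordinate of a uniform point on $\mathbb S^{n'-2}$. Define $\tilde M_t$ by inserting $1_{|\xi|\le1/2}$ in this expectation.

For complex $|t|<1/3$ and $|\xi|\le1/2$, the base has modulus at most $\frac13+\frac12\sqrt{10/9}<1$. This gives a holomorphic family of contractions. For real $t$ the base has modulus at most $1$ for all $\xi$, so each multiplier changes by at most $\Pr(|\xi|>1/2)\le2e^{-(n'-1)/8}$. It stays real because $\xi$ is symmetric. ∎

### B.2 Charts

Let $m=q(q+1)/2$. Fix $e_1,\dots,e_m\in\mathbb R^q$ such that the matrices $e_ie_i^\top$ form a basis of the symmetric matrices and sum to the identity. To obtain them, take any basis of this form and multiply its vectors by the inverse square root of the sum.

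For $B\in GL_q(\mathbb R)$ and $s\in\mathbb R^m$, put
$$
G_B(s)=\sum_{i=1}^ms_i\,B^\top e_ie_i^\top B.
$$
The equation $X^\top X=G_B(s)$ defines coordinates $s=s_B(X)$. For $q=1$ this is just $s=|X|^2/B^2$. The *cell* of $B$ is
$$
\mathcal C_B=\{X:|s_B(X)-\mathbf 1|_\infty\le1/4\}.
$$

Let $\mathcal B_0=\{B:\|B\|\le2r_0,\ \|B^{-1}\|\le2/\sigma\}$. When $|s-\mathbf 1|_\infty\le1/2$, we have $\frac12B^\top B\preceq G_B(s)\preceq\frac32B^\top B$. This has two consequences:

- if $\mathcal C_B$ contains a typical input, then $B\in\mathcal B_0$;
- if $B\in\mathcal B_0$ and $|s-\mathbf 1|_\infty\le1/2$, then $\operatorname{tr}G_B(s)\le r^2$.

Let $dB$ be the bi-invariant Haar measure on $GL_q(\mathbb R)$ with Lebesgue density $|\det B|^{-q}$. The measure $V$ of $\mathcal B_0$ is at most $n^C$. Put
$$
\kappa=\delta^2n^{-q^2}/V,\qquad\mathcal B=\{B\in\mathcal B_0:\mathbb P(\mathcal C_B)\ge\kappa\}.
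$$

**Proposition 1.** *For each $B\in\mathcal B$ there is a holomorphic function $F_B$ on the polydisc $|s-\mathbf 1|_\infty<1/3$, bounded by $N^C$, such that for real $s$ in this polydisc $F_B(s)$ is real and*
$$
|F_B(s)-f(G_B(s))|\le\varepsilon(G_B(s))+\delta.
$$
*The function $F_B$ depends measurably on $B$.*

*Proof.* Fix $m$ mutually orthogonal subspaces of $\mathbb R^n$ of dimension $n'=\lfloor n/m\rfloor$. Let $\mathcal S$ be the product of their unit spheres, with the uniform measure. Let $Q$ be uniform on $O(n)$.

For $y\in(0,\infty)^m$ and $\rho\in(0,1]$, choose $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=\rho$. For $u,v\in\mathcal S$ define
$$
X_{y,\rho}(u,v)=Q\sum_{i=1}^m\sqrt{y_i}\,(\alpha u_i+\beta v_i)\,e_i^\top B.
$$
For each $Q$, this is a function of $u$ plus a function of $v$. So the kernel $p(X_{y,\rho}(u,v))$ has rank at most $D$. For each $(u,v)$, the matrix $X_{y,\rho}(u,v)$ has law $\mathbb O_{G_B(s)}$, where
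$$
s_i=y_i(1+\rho\,u_i\cdot v_i).\tag{4}
$$
These points $s$ fill the box $\mathrm{Box}(y,\rho)=\{s:|s_i/y_i-1|\le\rho\text{ for all }i\}$.

Call a family of distributions *controlled* if for every $a$ there is an $a'$ such that each member gives the event $\{|p|>N^{a'}\}$ probability at most $N^{-a}$, once $n$ is large. Both $a'$ and the threshold for $n$ may depend only on $a,q,A$. Call a box controlled if the family of its orbit distributions $\mathbb O_{G_B(s)}$ is controlled. We claim:

> $(*)$ If the law of $X_{y,\rho}(u,v)$ for independent $u,v$ is controlled, then $\mathrm{Box}(y,\rho)$ is controlled.

Indeed, for every $t\in[-1,1]^m$ there is a coupling with $u_i\cdot v_i=t_i$ for all $i$: draw $u$ uniformly, and then draw each $v_i$ independently and uniformly subject to this constraint. Call it the *$t$-coupling*. Given $a$, apply Lemma 2 with $J=\lceil4DN^a\rceil$ and $\eta=N^{-a}/(2J^2)$. The hypothesis provides a suitable threshold $T$ that is a fixed power of $N$. Under each $t$-coupling we get $\Pr(|p|>D^2T)\le N^{-a}$. By (4), this proves $(*)$.

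*Step 1: a thin box.* The density of $X^\top X$ under $\mathbb P$ is proportional to $\pi(G)(\det G)^{(n-q-1)/2}$ (Muirhead, 1982, Section 2.1). The coordinates $s$ are linear in $G$. On the cube $|s-\mathbf 1|_\infty\le1/2$, the orbit representative $\sum_i\sqrt{s_i}\,u_ie_i^\top B$ is $n^C$-Lipschitz in $s$, and $\log\det G_B(s)$ is $C$-Lipschitz. So the logarithm of the density of $s_B(X)$ is $n^C$-Lipschitz on that cube.

Since $\mathbb P(\mathcal C_B)\ge\kappa$, this density is at least $\kappa$ at some $y$ with $|y-\mathbf 1|_\infty\le1/4$. It is therefore at least $\kappa/2$ on $\mathrm{Box}(y,\rho_0)$, for a suitable $\rho_0=n^{-C}$.

For independent $u,v$ and $\rho=\rho_0$, the point (4) lies in this box and has density at most $(C\sqrt n/\rho_0)^m$. Hence the law of $X_{y,\rho_0}(u,v)$ is at most $n^C$ times the restriction of $\mathbb P$ to $\{|X|\le r\}$. By (3) and Chebyshev's inequality it is controlled. By $(*)$, so is $\mathrm{Box}(y,\rho_0)$.

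*Step 2: widening the box.* Let $\theta=n^{-1/(3A)}$. For independent $u,v$,
$$
\Pr\big(\max_i|u_i\cdot v_i|>\theta\big)\le2m\exp(-n'\theta^2/2).\tag{5}
$$
This is smaller than any fixed power of $1/N$, because $\log N\le n^{1-1/A}$.

Suppose that $\mathrm{Box}(y,\rho)$ is controlled, and let $\rho'=\min(1,\rho/\theta)$. Outside the event in (5), the coordinates of $X_{y,\rho'}(u,v)$ lie in $\mathrm{Box}(y,\rho)$. So its law for independent $u,v$ is controlled. By $(*)$, $\mathrm{Box}(y,\rho')$ is controlled.

After a number of repetitions depending only on $q$ and $A$, we find that $\mathrm{Box}(y,1)$ is controlled. This box contains $[0,3/2]^m$, and hence $\mathrm{Box}(\mathbf 1,\theta)$. By (5), the law of $X_{\mathbf 1,1}(u,v)$ for independent $u,v$ is controlled.

*Step 3: averaging.* Apply Lemma 2 to $p(X_{\mathbf 1,1}(u,v))$. We obtain random maps $\Phi,\Psi$ of Euclidean length at most $N^C$, with $\Pr(\mathcal E^c)\le\delta/2$ under every coupling. Under the $t$-coupling, define
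$$
F^0(t)=\mathbb E\big[p(X_{\mathbf 1,1}(u,v))1_{\mathcal E}\big]
=\mathbb E\big\langle\Phi,(M_{t_1}\otimes\dots\otimes M_{t_m})\Psi\big\rangle_{L^2(\mathcal S;\mathbb R^J)}.
$$
Here $X_{\mathbf 1,1}(u,v)$ has law $\mathbb O_G$ with $G=G_B(\mathbf 1+t)$, and $f$ is constant on this orbit. For $|t|_\infty<1/3$ we therefore have
$$
|F^0(t)-f(G)|\le\mathbb E\big[|p-f|1_{\mathcal E}\big]+\Pr(\mathcal E^c)\le\varepsilon(G)+\delta/2.
$$

Define $F_B(\mathbf 1+t)$ by replacing each $M_{t_i}$ with $\tilde M_{t_i}$. By Lemma 3, it is holomorphic and bounded by $N^C$. For real $t$ it is real and differs from $F^0(t)$ by at most $N^Ce^{-cn}\le\delta/2$.

The construction in this step uses the same $J$ and $T$ for every $B$ and does not involve $y$. It is therefore measurable in $B$. ∎

## Appendix C. Proofs of the Results in Sections 3 and 4

*Proof of Theorem 2.* We first pass to coordinates built from Gaussian functions. Define $z=z_B(X)\in(-1,1)^m$ by
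$$
z_i=\exp(-|XB^{-1}e_i|^2)-\exp(-|e_i|^2).
$$
With $s=s_B(X)$, we have $|XB^{-1}e_i|^2=\sum_j(e_i\cdot e_j)^2s_j$. The matrix $((e_i\cdot e_j)^2)$ is invertible, since it is the Gram matrix of the basis $e_ie_i^\top$. Thus $s=S(z)$ for a fixed map $S$ that is holomorphic near $0$, with $S(0)=\mathbf 1$. Fix $\varrho\in(0,1/2)$ such that $S$ maps the closed polydisc of radius $2\varrho$ holomorphically into $\{|s-\mathbf 1|_\infty\le1/4\}$.

For $B\in\mathcal B$, let $P_B$ be the Taylor polynomial of $F_B\circ S$ at $0$ of total degree $k=\lceil C\log N\rceil$. By Cauchy's estimates, its error on $|z|_\infty\le\varrho$ is at most $2^{-k}\sup|F_B|\le\delta$. The absolute values of its coefficients sum to at most $(k+1)^m(2\varrho)^{-k}\sup|F_B|\le N^{C_1}$, for a constant $C_1$. Proposition 1 gives
$$
|P_B(z_B(X))-f(X)|\le\varepsilon(X^\top X)+2\delta\qquad\text{if }|z_B(X)|_\infty\le\varrho.\tag{6}
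$$

Next we build the partition of unity. Choose an integer $\ell=O(\log N)$ with $n^{q^2}VN^{C_1}e^{-\ell\varrho^2}\le\delta$, and set
$$
\chi(z)=\prod_{i=1}^m(1-z_i^2)^\ell,\qquad\chi_0(z)=\chi(z)1_{|z|_\infty\le\varrho},\qquad I=\int_{GL_q}\chi_0(z_B(X))\,dB.
$$
The vector $z_B(X)$ depends only on the Gram matrix of $XB^{-1}$. By invariance of Haar measure, $I$ is the same finite number for all $X$ of full rank.

Suppose that $X$ has orthonormal columns. Since $\ell\le n$, the integrand is at least $1/2$ for all $B$ within $c/\sqrt n$ of the identity. Hence $I\ge n^{-q^2}$.

Now define
$$
h_0(X)=\frac1I\int_{\mathcal B}(\chi P_B)(z_B(X))\,dB,\qquad w(X)=\frac1I\int_{\mathcal B}\chi_0(z_B(X))\,dB\in[0,1].
$$
On $(-1,1)^m$ we have $|P_B|\le N^{C_1}$ and $0\le\chi-\chi_0\le e^{-\ell\varrho^2}$. So replacing $\chi$ by $\chi_0$ changes $h_0$ by at most $\delta$. Using (6) and $|f|\le1$, we get
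$$
|h_0-f|\le\varepsilon+3\delta+(1-w).
$$

If $\chi_0(z_B(X))\ne0$, then $X\in\mathcal C_B$. For typical $X$ this forces $B\in\mathcal B_0$. Therefore
$$
\|1-w\|^2\le\mathbb E(1-w)\le2\delta^2+\frac1I\int_{\mathcal B_0\setminus\mathcal B}\mathbb P(\mathcal C_B)\,dB\le3\delta^2.
$$
Together with (3), this gives $\|h_0-f\|\le\mathrm{err}_N(f)+9\delta$.

Finally, expand $\chi P_B$ in monomials of the functions $\exp(-|XB^{-1}e_i|^2)$. The absolute values of the coefficients sum to at most $N^{C_1}2^k5^{m\ell}\le N^C$. The monomial with exponents $j_i$ equals $\exp(-\operatorname{tr}(\Sigma X^\top X))$, where
$$
\Sigma=\sum_ij_i\,(B^{-1}e_i)(B^{-1}e_i)^\top\succeq0,\qquad\operatorname{tr}\Sigma\le N^C.
$$
Since $V/I\le n^C$, integration over $B$ gives $h_0=h_\nu$ with $|\nu|\le N^C$. ∎

*Proof of Theorem 1.* Take the measure $\nu$ just constructed. Write each $\Sigma$ as $\frac12\lambda^2\Theta_0^\top\Theta_0$ with $|\Theta_0|=1$ and $\lambda=\sqrt{2\operatorname{tr}\Sigma}$. Then
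$$
\exp(-\operatorname{tr}(\Sigma X^\top X))=\mathbb E_Z\cos(\lambda\langle Z\Theta_0,X\rangle).
$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $\gamma\le1$, put $\phi(t)=\cos(\lambda t)\zeta(\gamma t)$. Then $|\phi(t)-\cos\lambda t|\le2\gamma|t|$. The identity $\phi(t)=\int\phi''(x)\mathrm{ReLU}(t-x)\,dx$ can be written as
$$
\phi(t)=\mathbb E_b\big[c_\lambda(b)\,\mathrm{ReLU}(t+b/\gamma)\big],\qquad c_\lambda(b)=\frac{\phi''(-b/\gamma)}{\gamma\,\varphi(b)},
$$
where $\varphi$ is the standard normal density. The coefficient vanishes for $|b|>1$, so $|c_\lambda|\le C(1+\lambda)^2/\gamma$.

The event $|\Theta-\Theta_0|\le\gamma$ has probability at least $c\gamma^{q^2}$. Also, $\mathbb E_{Z,X}\langle Z\Theta',X\rangle^2\le K^2|\Theta'|^2$ for every matrix $\Theta'$. It follows that the function
$$
X\mapsto\mathbb E\big[\phi(\langle Z\Theta,X\rangle)\ \big|\ |\Theta-\Theta_0|\le\gamma\big]
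$$
is within $(2+\lambda)\gamma K$ of $\exp(-\operatorname{tr}(\Sigma X^\top X))$ in $L^2(\mathbb P)$.

Integrate against $\nu$, and take $\gamma$ to be a sufficiently large fixed power of $1/N$. We obtain
$$
h(X)=\mathbb E\big[c(\Theta,b)\,\mathrm{ReLU}(\langle Z\Theta,X\rangle+b/\gamma)\big],\qquad\sup|c|\le N^C,\qquad\|h-h_\nu\|\le\delta.
$$
Scaling $(Z\Theta,b)$ to unit length multiplies the coefficient by $|(Z\Theta,b)|$, whose second moment is $n+1$. Conditioning on the scaled vector $\omega$ gives a coefficient $\bar c(\omega)$ of $L^2(\mu_q)$ norm at most $N^C$ that represents $h$. This proves part 1.

For part 2, take $c_j=\bar c(\omega_j)/M$. Every feature has squared $L^2(\mathbb P)$ norm at most $K^2+\gamma^{-2}$. So both $\mathbb E\|f_M-h\|^2$ and $\mathbb E\sum_jc_j^2$ are at most $N^C/M$. Markov's inequality completes the proof once $M$ exceeds a large enough power of $N$. ∎

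*Proof of Corollary 1.* The function $s\mapsto\int e^{-\Sigma s}d\nu(\Sigma)$ is holomorphic and bounded by $N^C$ on $\operatorname{Re}s>0$. Its Taylor polynomial at $3/2$, of some degree $k=O(\log N)$, is within $n^{-A}$ of it on $[1,2]$. By Theorem 2, this polynomial in $|X|^2$ has $L^2(\mathbb P)$ error at most $1/10+2n^{-A}$ on the shell.

We now count sign changes, as Daniely (2017) does. If $\lambda$ exceeds a large multiple of $k+1$, the polynomial fails to have the sign of $\cos\lambda s$ on full half-periods of total length at least $1/3$. Its squared error is then at least $\frac13\cdot\frac12\cdot\frac12$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

Here $C$ and $c$ are absolute constants. Let $\mathcal Y_j$ be the space of spherical harmonics of degree $j$ on $\mathbb S^{n-1}$, and let $H_j$ be its dimension. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$, so that $|P_j|\le1$ on $[-1,1]$. As in Daniely (2017), expand
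$$
f=\sum_jf_j\sqrt{H_j}\,P_j(x\cdot y),\qquad\sum_jf_j^2\le1.
$$
Put $\beta=\delta^2/4$. Let $k$ be the largest degree with $H_k\le N/\beta$, and split $f=f_{\le k}+f_{>k}$.

The sequence $H_j$ increases. Since multilinear monomials are harmonic, $H_j\ge\binom nj\ge(n/j)^j$ for $1\le j\le n$. Given any constant $L>1$, taking $c_0$ small and $n$ large therefore forces $k\le n/L$, and then $L^k\le N/\beta$. So every factor $C^{k+1}$ below can be made at most $N^{\eta/2}$.

*Neither model captures the high degrees.* Identify $\mathcal Y_j\otimes\mathcal Y_j$ with the $H_j\times H_j$ matrices. By the addition formula, the component of $f$ in this space is $f_j/\sqrt{H_j}$ times the identity.

A node $\phi(w_1\cdot x+w_2\cdot y)$ is invariant under rotations of $x$ that fix $w_1$ and rotations of $y$ that fix $w_2$. Its component is thus a multiple of a product of two zonal harmonics, and has rank at most one. By the Eckart–Young theorem, any $N$ nodes leave a squared error of at least $f_j^2(1-N/H_j)$ in this space.

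For random features we use a dimension count, in the manner of Ghorbani et al. (2021) and Hsu et al. (2021). The components of $N^2$ uniform features span a subspace of dimension at most $N^2$. Its law is invariant under $O(n)\times O(n)$, which acts irreducibly on $\mathcal Y_j\otimes\mathcal Y_j$. The expected orthogonal projection onto the subspace is therefore a scalar, at most $N^2/H_j^2$. So the expected squared error in this space is at least $f_j^2(1-N^2/H_j^2)$.

Summing over $j>k$ in both cases gives
$$
\|f_{>k}\|\le\min\{\mathrm{err}_N(f),\ \mathrm{rand}_{N^2}(f)\}+\delta/2.\tag{7}
$$
It remains to approximate $f_{\le k}$ within $\delta/2$ in each model.

*Uniform features capture the low degrees.* Rescaling features does not change their span, so we may take $(w,b)\in\mathbb R^{2n+1}$ standard Gaussian. Extend $\sqrt{H_j}P_j(x\cdot y)$ to a polynomial $Y_j$ that is harmonic and homogeneous of degree $j$ in each of $x$ and $y$. For $X\in\mathbb S^{n-1}\times\mathbb S^{n-1}$, Gaussian integration by parts gives
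$$
\mathbb E\big[Y_j(w)\,\mathrm{ReLU}(w\cdot X+b)\big]=a_jY_j(X).
$$
Here $a_0$ is a positive constant, and for $j\ge1$ the number $a_j$ is the $(2j-2)$th derivative of the $N(0,3)$ density at zero. Thus $|a_j|\ge c^{j+1}j!$. For $j\le n$ we also have
$$
\big(\mathbb EY_j(w)^2\big)^{1/2}=n(n+2)\cdots(n+2j-2)\le(3n)^j.
$$

The coefficient $u(w)=\sum_{j\le k}f_jY_j(w)/a_j$ therefore represents $f_{\le k}$. Since $n^j/j!\le e^jH_j$, its $L^2$ norm is at most $C^{k+1}H_k$. By Gaussian hypercontractivity, its $L^4$ norm obeys a bound of the same form. By Cauchy–Schwarz, the average of $M$ independent copies of $u(w)\mathrm{ReLU}(w\cdot X+b)$ has mean squared error at most $C^{k+1}H_k^2/M$. For $M\ge N^{2+\eta}$ and large $n$, this is at most $\delta^2/4$. With (7), the first inequality follows.

*Trained ReLU nodes capture the low degrees.* As a function of $t=x\cdot y$, $f_{\le k}$ is a polynomial of degree at most $k$, bounded by $\sqrt{(k+1)H_k}$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that its coefficients in the powers of $2+2t=|x+y|^2$ have absolute sum at most $C^{k+1}\sqrt{H_k}$.

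The zeroth power is a single ReLU node. For $j\ge1$ and a standard Gaussian $z\in\mathbb R^n$,
$$
|x+y|^{2j}=\frac{4j(2j-1)}{(2j-1)!!}\int_0^\infty b^{2j-2}\,\mathbb E_z\,\mathrm{ReLU}(z\cdot(x+y)-b)\,db.
$$
Since $|x+y|\le2$, the node in the integrand has expected $L^2(\mathbb P)$ norm at most $Ce^{-b^2/16}$. So $|x+y|^{2j}$ is a mixture of ReLU nodes of unit $L^2(\mathbb P)$ norm, with total mass at most $C^j$.

Consequently $f_{\le k}$ is a signed mixture of such nodes with total mass at most $C^{k+1}\sqrt{H_k}$. Sampling $M$ nodes from this mixture, as in Maurey's lemma, gives a ReLU network with squared error at most $C^{k+1}H_k/M$. For $M\ge N^{1+\eta}$ and large $n$, this is at most $\delta^2/4$. With (7), the second inequality follows. ∎
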